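# The Price of Ordering a Binary Code

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many bits it costs to make a binary code ordered, so that it can be truncated anywhere. Nested dropout orders the units of a linear autoencoder at no cost, and the same method is used to learn binary codes for retrieval and compression. We consider finite data sets in $\mathbb R^D$, squared error, and unrestricted encoders and decoders. We ask for the least $r$ such that the first $b+r$ bits of one code are as accurate as the best $b$-bit code, for every $b\le K$. We prove that in the worst case

$$\log_2K+\tfrac1{16}\min(D,K)-O(1)\;\le\; r\;\le\;\min\Big\{K,\ \log_2K+\tfrac D2+O\big(D^{3/4}\log 2D\big)\Big\}.$$

The upper bound extends the classical half-bit bound for successive refinement from long memoryless blocks to a single vector from an arbitrary data set. The additional logarithm is necessary even on the real line, and even if the error may grow by any fixed factor. If the truncation point is random, the logarithm is replaced by its entropy, up to an additive term that depends only on $D$.

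## 1. Introduction

A learned representation is often used under a budget that was unknown during training. Ordered representations meet this need by making every prefix a usable code. Rippel et al. (2014) introduced nested dropout to learn them, and the principle now appears in embeddings, hashing and image compression (e.g., Kusupati et al., 2022; Hua & Xiao, 2026; Ma et al., 2026).

The supporting theory is linear. Rippel et al. prove that an optimal linear nested dropout autoencoder is optimal at every width. Their applications, however, rely on binary codes, for which this guarantee can fail. Hua & Xiao (2026), for example, observe that under sign quantization the best bases for one and for two bits differ. Such examples leave open how much of the loss a better architecture or training method could remove.

In this work we determine the part that no method can remove. We allow arbitrary encoders and decoders, and count the extra bits an ordered code needs to match separately optimized codes of lengths $1,\dots,K$. All logarithms are in base two.

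**The number of truncation points.** Serving $K$ lengths can cost $\log K-1$ bits, already for scalar data. Work on hierarchical clustering shows that nested partitions can be within a constant factor of optimal at every size (Plaxton, 2006; Lin et al., 2010; see also Arutyunova & Röglin, 2022). A binary code must also split each cell into at most two per bit. With this requirement, no constant factor is possible without the extra bits.

**The input dimension.** Some sources are not successively refinable (Equitz & Cover, 1991; Chow & Berger, 1997), but Lastras & Berger (2001) showed that memoryless sources lose at most half a bit per coordinate as the block length grows. Our main construction attains this constant for every data set and all lengths together, encoding one vector at a time. We also prove that a cost linear in $\min(D,K)$ must be paid on top of $\log K$.

**Adaptive compression.** Rippel et al. interpret their truncation prior as a distribution of bandwidths. We show that, in fixed dimension, its entropy gives the worst-case average number of extra bits up to an additive constant.

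## 2. Ordering with extra bits

A *data set* is a probability distribution on a finite set $Y\subset\mathbb R^D$. A *code* is any map $f$ from $Y$ to infinite binary strings.

**A single truncation.** Write $f(y)_{\downarrow\ell}$ for the first $\ell$ bits of $f(y)$. The error at this length is

$$C_\ell(f)=\min_{g:\{0,1\}^\ell\to\mathbb R^D}\mathbb E\,\|y-g(f(y)_{\downarrow \ell})\|^2 .$$

Thus the decoder knows how many bits it has received. The error of a partition of $Y$ is defined in the same way, with one reconstruction per cell. The best code designed for length $b$ alone has error

$$C_b^*=\min_f C_b(f)=\min_{|S|\le 2^b}F(S),\qquad F(S)=\mathbb E\,\operatorname{dist}(y,S)^2 .$$

We call the points of $S$ *centers*.

**The ordering problem.** The *delay* of $f$ at $b$ is

$$r_b(f)=\min\{\ell: C_\ell(f)\le C_b^*\}-b,$$

with $\min\emptyset=\infty$. The *price of ordering* is

$$r^*(D,K)=\max_{\text{data sets in }\mathbb R^D}\ \min_f\ \max_{1\le b\le K}r_b(f).$$

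Using an optimal $K$-bit code shows that $r^*(D,K)\le K$.

### 2.1 Interpretation

A code is a binary tree on the data, as in the retrieval structure of Rippel et al. Building it involves two tasks. We must find nested partitions with few cells and small error, and we must fit them into a tree of degree two. The first task produces the dependence on $D$. The second produces the dependence on $K$, through the following form of Kraft's inequality.

**Lemma 1.** *Let $\Pi_1,\dots,\Pi_K$ be partitions of $Y$, each refining the previous one. Let $\ell_b\in\mathbb N\cup\{\infty\}$ satisfy $\sum_b|\Pi_b|2^{-\ell_b}\le1$. Then there is a code whose first $\ell_b$ bits determine the cell of $\Pi_b$ whenever $\ell_b$ is finite.*

This lemma is elementary. Layered Kraft inequalities of this kind, and the logarithmic redundancy they lead to, are known in algorithmic information theory (Barmpalias & Lewis-Pye, 2018; 2019).

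## 3. Bounds on the price of ordering

We first give an upper bound that holds for every data set. We then show that its Kraft condition is necessary, and finally that the two costs add. Proofs are deferred to the appendices.

### 3.1 Prior results

The closest result is that of Lastras & Berger (2001). For a memoryless real source under squared error, and a fixed number of stages, they bound the asymptotic rate loss at every stage by half a bit per sample. Feng & Effros (2003) improve the constant for two stages. To apply these arguments to a general distribution on $\mathbb R^D$, one must encode many independent vectors jointly, which an encoder of individual examples cannot do.

Outside that regime, Kostina & Tuncel (2019) give source-dependent nonasymptotic converses, and Li (2020) studies scale-invariant scalar quantizers with many resolutions. We know of no earlier bound on the delay in terms of $D$ and $K$ alone that has the correct order.

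### 3.2 Ordering costs a logarithm plus a dimension term

Our upper bound lets the designer decide which lengths to favor.

**Theorem 1.** *There are integers $\Lambda_D=D/2+O(D^{3/4}\log 2D)$ with the following property. Let $\sigma_1,\dots,\sigma_K\in\{0,1,\dots,\infty\}$ satisfy $\sum_b2^{-\sigma_b}\le1$. Then every data set in $\mathbb R^D$ has a code $f$ with*

$$r_b(f)\le\sigma_b+\Lambda_D\qquad(1\le b\le K).$$

*In particular, $r^*(D,K)\le\lceil\log K\rceil+\Lambda_D$.*

The asymptotic theory might suggest that the terms $\sigma_b$ can be dropped. The next result shows that they cannot, even if we accept a much larger error.

**Theorem 2.** *For every $K$ and $\alpha\ge1$ there is a data set of $2^K$ equally weighted real numbers with the following property. If a code satisfies $C_{\ell_b}(f)\le\alpha C_b^*$ for all $b$ in a set $I\subseteq\{1,\dots,K\}$, then*

$$\sum_{b\in I}2^{b-\ell_b}\le2 .$$

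*In particular, $r^*(D,K)\ge\log K-1$ for every $D$.*

One might still hope that the same extra bits could pay for both tasks of Section 2.1, so that only the larger cost matters. This is also false.

**Theorem 3.** *For all $D,K\ge1$, with an absolute implied constant,*

$$r^*(D,K)\ge\log K+\tfrac1{16}\min(D,K)-O(1).$$

The example is built from points with two independent parts. The best short code describes only the first part, and the best long code describes only the second. We repeat this conflict at many scales, so that each occurrence uses up its own portion of the binary tree.

## 4. Constructing the code

The proof of Theorem 1 has two parts. We build one tree of cells that serves all lengths, and then select a small set of its nodes for each length. Throughout, $D$ is large and

$$\delta=D^{-1/4},\qquad \beta=1-\delta/2+3\delta^2,\qquad d_t=\beta^t .$$

### 4.1 Steering the residual

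We approach each point $y$ by small steps chosen from Gaussian codebooks, as in the successive encoder of Venkataramanan et al. (2014). After $t$ steps the approximation $u_t$ is within $d_t$ of $y$.

Suppose that a center $a$ is also at distance about $d_t$ from $y$. If $y-u_t$ is orthogonal to $y-a$, then $u_t$ lies within about $\sqrt2\,d_t$ of $a$. By volume, about $2^{D/2}$ cells should then suffice for this center. The same calculation underlies the half-bit bound for dithered quantization (Ziv, 1985; Zamir & Feder, 1992).

Two difficulties arise because the number of steps is unbounded. First, near-orthogonality left to chance will eventually fail. We enforce it by steering the residual away from the directions of the centers that will be needed next. Second, each step wastes some bits. We prevent this waste from accumulating by choosing each step from a rounded copy of $y$, using a randomly shifted grid (cf. Arora, 1998). Nearby points then share their distant past.

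**Lemma 2.** *For all large $D$ there are an integer $t_0\ge1$ and $M=2^{D/2+O(D^{3/4}\log D)}$ as follows. Fix a finite subset $Y$ of the unit ball and a finite list of centers. There are random partitions $\mathcal T_0=\{Y\},\mathcal T_1,\dots$, each refining the previous one, and random families $\mathcal N(c,t)\subseteq\mathcal T_t$ for $c\in\mathbb R^D$ and $t\ge t_0$, such that:*

*(a) Every cell of $\mathcal T_t$ lies in a ball of radius $d_t$.*

*(b) $\mathbb E|\mathcal N(c,t)|\le M$.*

*(c) Let $S$ be an initial segment of the list, and let $y\in Y$ and $t\ge t_0$ satisfy $\operatorname{dist}(y,S)<d_{t-1}$. Then there is $a\in S$ with $\|y-a\|\le2d_t$ such that the cell of $y$ belongs to $\mathcal N(c,t)$ whenever $\|c-a\|\le\delta d_t$.*

*Properties (a) and (c) hold for every outcome.*

### 4.2 Selecting the scales

Data may surround a center at arbitrarily many scales, and we cannot afford $M$ nodes at each. We keep only the scales at which nearby centers can be told apart, as in a compressed net-tree (Har-Peled & Mendel, 2006). At the other scales, a tight cluster of centers is replaced by one representative. This adds a little error, which we pay for in advance by adding greedily chosen centers.

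**Lemma 3.** *For all large $D$ there is an integer $\Lambda_D=D/2+O(D^{3/4}\log D)$ as follows. Every data set in $\mathbb R^D$ has random partitions $\Pi_1,\dots,\Pi_K$, each refining the previous one, such that $\Pi_b$ always has error at most $C_b^*$ and $\mathbb E|\Pi_b|\le2^{b+\Lambda_D}$.*

## 5. Adaptive compression

Suppose that a recipient wants the quality of the best $B$-bit code, where $B$ has distribution $p_B$ on $\{1,\dots,K\}$. If everyone is sent the same stream, this recipient must read $r_B(f)$ additional bits.

**Corollary 1.** *For every $p_B$, with $H(B)$ the entropy of $B$,*

$$H(B)-1\;\le\;\sup_{\text{data sets in }\mathbb R^D}\ \min_f\ \mathbb E\,r_B(f)\;\le\;H(B)+1+\Lambda_D .$$

For scale, the geometric prior with parameter $0.97$ used by Rippel et al. has entropy about $6.5$ bits.

The two costs respond differently if we tolerate more error. By Theorem 2, no fixed factor removes the Kraft condition. The dimension term, however, disappears at a constant factor. Plaxton (2006) and Lin et al. (2010) give an absolute constant $\alpha_0$ and, for every data set, nested partitions into at most $k$ cells whose error is at most $\alpha_0$ times the optimal $k$-means error for all $k$. Lemma 1 turns these into a code with $C_{b+\sigma_b}(f)\le\alpha_0C_b^*$, in any dimension, whenever $\sum_b2^{-\sigma_b}\le1$.

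## 6. Discussion and future work

Ordering is free for linear autoencoders. For binary codes, its worst-case price is $\log K+\Theta(\min(D,K))$ bits, up to an additive constant. The coefficient of $\log K$ is exact. We have not determined the coefficient of $D$, which for $K\ge D$ lies asymptotically between $1/16$ and $1/2$.

Our results concern the existence of codes. The construction starts from optimal codebooks and is not efficient, and its lower-order term is small only for very large $D$. The hard data sets have exponentially many points in $K$ and widely separated scales. It would be useful to know which regularity assumptions lower the price, and how closely a network trained with nested dropout can approach Theorem 1.

## Appendix A. Proofs of the upper bound

Implied constants are absolute. In A.2 and A.3, $D$ exceeds a sufficiently large absolute constant. We write $B(y,R)$ for the closed ball.

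### A.1 Proof of Lemma 1

Discard each $b$ with $\ell_b=\infty$. Also discard $b$ if $\ell_{b'}\le\ell_b$ for some $b'>b$, since the requirement for $b'$ then implies the one for $b$. The remaining lengths are strictly increasing.

Give each cell of the last remaining partition width $2^{-\ell}$, where $\ell$ is its length. Working backwards, give each cell of $\Pi_b$ the total width of its children, rounded up to a multiple of $2^{-\ell_b}$. Level $b$ adds at most $|\Pi_b|2^{-\ell_b}$ to the total, so the coarsest cells have total width at most $1$.

Lay these cells out as consecutive half-open intervals starting at $0$. Within each interval, lay out its children consecutively from the left endpoint, and continue recursively. All endpoints at level $b$ are multiples of $2^{-\ell_b}$. Encode $y$ by the terminating binary expansion of the left endpoint of its finest interval, padded with zeros. The first $\ell_b$ bits identify its interval at level $b$. ∎

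### A.2 Proof of Lemma 2

**Gaussian codebooks.** Let $J=\lceil\exp(\delta D/2+3\delta^2D)\rceil$. Call a list of $J$ vectors *good* if, for all $e,w_1,\dots,w_D$ of norm at most $1+2\delta$, it contains a vector $g$ such that $\zeta=g-\delta e$ satisfies

$$\big|\|\zeta\|^2-\delta\big|\le\delta^2,\qquad|\langle\zeta,w_i\rangle|\le\delta^2\quad(1\le i\le D).\tag{1}$$

We claim that $J$ independent samples from $\gamma=N(0,\delta I/D)$ are good with probability at least $1/2$.

Fix $e,w_1,\dots,w_D$, and let $T$ be the set of $\zeta$ satisfying (1) with $\delta^2/2$ in place of $\delta^2$. Chebyshev's inequality and the Gaussian tail bound give

$$\gamma(T)\ge1-\frac8{\delta^2D}-2D\exp(-\delta^3D/32)\ge\frac12 .$$

Since $T=-T$,

$$\gamma(\delta e+T)=\exp(-\delta D\|e\|^2/2)\int_T\cosh(D\langle e,\zeta\rangle)\,d\gamma(\zeta)\ge\tfrac12\exp\big(-\delta D(1+2\delta)^2/2\big).$$

As $\delta^2D=\sqrt D$, all $J$ samples miss $\delta e+T$ with probability at most $\exp(-\exp(\sqrt D/2))$. Take a union bound over the $\exp(O(D^2\log D))$ tuples from a $\delta^3$-net of $B(0,1+2\delta)$. Moving from a net tuple to a nearby tuple changes the quantities in (1) by $O(\delta^3)$. This proves the claim.

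Let $\Xi_0,\Xi_1,\dots$ be independent Gaussian lists, each conditioned to be good. The law of each has density at most $2$ with respect to the unconditioned law.

**Rounding and anchors.** Put $m=\lceil(2/\delta)\ln(1/\delta)\rceil$, and let $L$ be the least integer with $\beta^L\le D^{-3}$. Then

$$\beta^m\ge\delta^2,\qquad m\le L=O(\delta^{-1}\log D),\qquad m+1\le D.$$

Set $t_0=2L$.

Shift all dyadic grids by one independent uniform vector in $[0,1]^D$. Let $z_t=z_t(y)$ be the midpoint of the grid cube containing $y$ whose side lies in $(D^{-2}d_t/2,\,D^{-2}d_t]$. Then $z_t$ determines $z_s$ for all $s\le t$, and

$$\|y-z_t\|\le\delta^6d_t\le\delta^4d_{t+m}.\tag{2}$$

For $s\ge m$, the *anchor* $a_s$ is the first center in the list within distance $(1+2\delta)d_s$ of $z_{s-m}$, if there is one. In that case put $w_s=(z_{s-m}-a_s)/d_s$.

**The steps.** Set $u_0=0$. Given $u_t$ with $\|y-u_t\|\le d_t$, let $e=(z_t-u_t)/d_t$. Choose the first $g\in\Xi_t$ satisfying (1), where the test vectors are $e$ and all defined $w_s$ with $t<s\le t+m$. Put $u_{t+1}=u_t+d_tg$.

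The cells of $\mathcal T_t$ group the points that made the same first $t$ choices. By induction, given the grid and $\Xi_0,\dots,\Xi_{t-1}$, those choices are determined by $z_t$.

Write $v_t=(y-u_t)/d_t$. Then $\|v_t-e\|\le\delta^6$ and

$$\beta v_{t+1}=(1-\delta)v_t-\zeta+\delta(v_t-e).\tag{3}$$

We draw three conclusions from (1) and (3).

First, $\|(1-\delta)v_t-\zeta\|^2\le1-\delta+5\delta^2$. Hence $\beta\|v_{t+1}\|\le1-\delta/2+\frac52\delta^2+\delta^7\le\beta$. So $\|y-u_{t+1}\|\le d_{t+1}$, the construction can continue, and (a) holds.

Second, squaring (3) and using $\beta^2=1-\delta+O(\delta^2)$ gives

$$\|v_{t+1}\|^2=(1-\delta)\|v_t\|^2+\delta+O(\delta^2).$$

Thus $1-\|v_t\|^2\le(1-\delta)^t+O(\delta)$, and

$$\|y-u_t\|\ge(1-O(\delta))\,d_t\qquad(t\ge m).\tag{4}$$

Third, suppose that $a_s$ exists. Since $(1-\delta)/\beta\le1-\delta/2$, for $s-m\le t<s$ we have

$$|\langle v_{t+1},w_s\rangle|\le(1-\delta/2)|\langle v_t,w_s\rangle|+2\delta^2 .$$

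After these $m$ steps, $|\langle v_s,w_s\rangle|\le2\exp(-m\delta/2)+4\delta\le6\delta$. Therefore $\|w_s-v_s\|^2\le2+17\delta$, and (2) gives

$$\|u_s-a_s\|\le(\sqrt2+7\delta)\,d_s .\tag{5}$$

**The families.** Let $\mathcal N(c,t)$ consist of the cells of $\mathcal T_t$ that contain a point of $B(c,2d_t)$ and whose approximation $u_t$ lies in

$$W=B\big(c,(\sqrt2+8\delta)d_t\big).$$

Under the hypothesis of (c), some member of $S$ is within $(\beta^{-1}+\delta^4)d_t\le(1+2\delta)d_t$ of $z_{t-m}$. So $a_t$ exists, and it belongs to $S$ because $S$ is an initial segment. Also $\|y-a_t\|\le(1+3\delta)d_t$. Together with (5), this proves (c) with $a=a_t$.

**Counting.** The cubes that define $z_{t-L}$ have side at least $Dd_t/2$. The expected number of them meeting $B(c,2d_t)$ is therefore at most $(1+8/D)^D\le\exp(8)$.

Condition on the grid and on $\Xi_0,\dots,\Xi_{t-L-1}$. Fix one such cube that contains a data point $y\in B(c,2d_t)$. It determines the first $t-L$ choices and the point $u_{t-L}$. There are $J^L$ possible sequences of indices for the next $L$ choices. Each cell of $\mathcal N(c,t)$ arises from one such cube and one sequence that ends in $W$.

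Fix a sequence. With unconditioned codebooks, its displacement from $u_{t-L}$ is a centered Gaussian with covariance $VI/D$, where

$$V=\delta\sum_{s=t-L}^{t-1}d_s^2=(1+O(\delta))\,d_{t-L}^2 .$$

Every point of $W$ is within $4d_t\le4D^{-3}d_{t-L}$ of $y$. By (4), it is at distance at least $(1-O(\delta))d_{t-L}$ from $u_{t-L}$. The density of the endpoint on $W$ is thus at most

$$(2\pi\mathrm e\,d_{t-L}^2/D)^{-D/2}\exp(O(\delta D)).$$

A ball of radius $R$ has volume at most $(2\pi\mathrm eR^2/D)^{D/2}$. So the sequence ends in $W$ with probability at most $2^{D/2}\beta^{LD}\exp(O(\delta D))$.

Conditioning the $L$ codebooks to be good costs a factor of at most $2^L$. Since $J\beta^D\le2\exp(6\delta^2D)$, we obtain

$$\mathbb E|\mathcal N(c,t)|\le2^{D/2}\,(2J\beta^D)^L\exp(O(\delta D))\le2^{D/2+O(\delta D\log D)} .$$

This proves (b). ∎

### A.3 Proof of Lemma 3

**The centers.** Set $S_0=\emptyset$. To form $S_b$, first add to $S_{b-1}$ an optimal set of at most $2^b$ centers. Then add $2^b$ further centers one at a time, each chosen to reduce $F$ as much as possible. The sets $S_b$ are initial segments of one list, and $|S_b|\le2^{b+2}$.

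Adding $c$ to a set $S$ reduces $F$ by

$$\mathbb E\big(\operatorname{dist}(y,S)^2-\|y-c\|^2\big)_+ ,$$

which cannot increase as $S$ grows. Let $\tau_b$ be the largest reduction available from adding one center to $S_b$. Each of the $2^b$ greedy steps gained at least $\tau_b$, so

$$F(S_b)\le C_b^*-2^b\tau_b .\tag{6}$$

Put $\kappa=D^{-3}$. Rescale so that the data and all centers lie in a ball about the origin of diameter less than $\kappa d_{t_0}$, and apply Lemma 2. A *node* is a pair consisting of a stage $t$ and a cell of $\mathcal T_t$.

**Marking nodes.** Fix $b$, and write $S=S_b$ and $\rho(y)=\operatorname{dist}(y,S)$. Say that $y$ *requests* stage $t\ge1$ if

$$\rho(y)<d_{t-1}\quad\text{and}\quad\operatorname{diam}\big(S\cap B(y,10d_t)\big)\ge\kappa d_t .$$

Only finitely many stages are requested, and all of them exceed $t_0$. Mark the root, and mark the stage-$t$ node of $y$ whenever $y$ requests $t$. Group the data points by their deepest marked node.

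**The number of marks.** Order $S$ by farthest-first traversal (Gonzalez, 1985). The insertion distance of a center is its distance to its predecessors, and is infinite for the first center. Let $N(R)$ be the set of centers with insertion distance greater than $R$. Its points are more than $R$ apart, and every center is within $R$ of it.

For a stage $t$, put $N=N(\kappa d_t/4)$ and $N'=N(30d_t)\subseteq N$. Call $c\in N$ *crowded* if another point of $N$ is within $14d_t$ of it. This notion involves no randomness.

Suppose that $y$ requests $t$. Take $a$ from Lemma 2(c), and take $c\in N$ within $\kappa d_t/4$ of $a$. Then the cell of $y$ is in $\mathcal N(c,t)$, and $\|y-c\|\le3d_t$. The ball $B(y,10d_t)$ contains two centers at least $\kappa d_t$ apart. Their nearest points in $N$ are distinct and lie within $14d_t$ of $c$. Hence $c$ is crowded.

A crowded point of $N'$ has its neighbor in $N\setminus N'$, and two points of $N'$ cannot share a neighbor. So at most $2|N\setminus N'|$ points are crowded. A given center lies in $N\setminus N'$ only when its insertion distance is in $(\kappa d_t/4,\,30d_t]$, which happens for $O(\delta^{-1}\log D)$ stages. By Lemma 2(b), the expected number of marks is

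$$O\big(2^bM\delta^{-1}\log D\big).\tag{7}$$

**Decoding a group.** Consider a group whose deepest marked node has stage $t$. If all its points have $\rho(y)\ge d_t$, decode it by the midpoint of the ball in Lemma 2(a). Each point then has squared error at most $\rho(y)^2$.

Otherwise some $y_0$ in the group has $\rho(y_0)<d_t$. This point does not request stage $t+1$, so the set

$$A=S\cap B(y_0,10d_{t+1})$$

has diameter $\Delta<\kappa d_{t+1}$. It contains the center nearest to $y_0$, so $A\subset B(y_0,2d_t)$. All other centers are at least $9d_t$ from $y_0$, while the whole group lies in $B(y_0,2d_t)$. It follows that every point of the group has its nearest center in $A$, and that

$$\operatorname{dist}(A,S\setminus A)>\operatorname{diam}A .\tag{8}$$

Fix one representative $c_A\in A$ for each set $A$ that occurs, and decode the group by $c_A$. If $\Delta=0$, each point has squared error exactly $\rho(y)^2$.

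If $\Delta>0$, we claim that every $y$ in the group satisfies

$$\rho(y)\ge D^3\Delta .\tag{9}$$

Let $s$ be the least integer with $\kappa d_s\le\Delta$. Then $s>t+1$ and $d_{s-1}>\Delta/\kappa$. If $\rho(y)<d_{s-1}$, then $A\subset B(y,10d_s)$, so $y$ requests $s$. This is impossible because its deepest marked node has stage $t$. Hence (9) holds.

**The excess error.** Fix $A$ with $\Delta>0$. Let $y$ be a point of any group associated with $A$, and put $R=\|y-c_A\|$. Since $R-\Delta\le\rho(y)\le R$, its excess error is

$$x(y)=R^2-\rho(y)^2\le2\Delta R .$$

Consider the $2D$ trial centers obtained by moving $c_A$ a distance $D^2\Delta$ in either direction along a coordinate axis. Some coordinate of $y-c_A$ has magnitude at least $R/\sqrt D$. So one trial center $c'$ satisfies

$$\|y-c'\|^2\le R^2-2D^{3/2}\Delta R+D^4\Delta^2 .$$

By (9), $D^4\Delta^2\le D\Delta R$. Therefore

$$\rho(y)^2-\|y-c'\|^2\ge(2D^{3/2}-D-2)\,\Delta R\ge8D\,x(y).$$

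Each trial center reduces $F(S)$ by at most $\tau_b$. Summing over $y$ with the data weights, the total excess associated with $A$ is at most $2D\tau_b/(8D)=\tau_b/4$.

Two sets satisfying (8) are nested or disjoint: if they meet, the one of smaller diameter is contained in the other. Hence at most $|S|\le2^{b+2}$ of them have more than one element. The total excess is at most $2^b\tau_b$, and by (6) the grouping has error at most $C_b^*$.

**Nesting.** Let $\Pi_b$ group the points by their deepest node among those marked for any of $S_1,\dots,S_b$. Enlarging the marked set refines the grouping, because a node determines all its ancestors. So the $\Pi_b$ are nested, and $\Pi_b$ has error at most $C_b^*$. Summing (7) over the first $b$ levels gives $\mathbb E|\Pi_b|=O(2^bM\delta^{-1}\log D)$, which is at most $2^{b+\Lambda_D}$ for a suitable $\Lambda_D$ of the stated size. ∎

### A.4 Proof of Theorem 1

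Padding the data with zero coordinates changes none of the errors, so we may assume that $D$ is large. Take the partitions of Lemma 3 and put $\ell_b=b+\sigma_b+\Lambda_D$. Then

$$\mathbb E\sum_b|\Pi_b|2^{-\ell_b}\le\sum_b2^{-\sigma_b}\le1 .$$

Some outcome therefore satisfies the hypothesis of Lemma 1. The resulting code has $C_{\ell_b}(f)\le C_b^*$ whenever $\sigma_b$ is finite. The last assertion follows by taking $\sigma_b=\lceil\log K\rceil$. ∎

## Appendix B. Proofs of the lower bounds

If two points at distance $R$ receive the same reconstruction, their squared errors sum to at least $R^2/2$. We use this fact in both constructions.

### B.1 Proofs of Theorem 2 and Corollary 1

Choose $0<\eta\le2^{-K-1}$ with $\alpha4^K\eta^2<2^{-K-3}$. The data consist of $0$ and the groups

$$G_b=\{i\eta^b:1\le i\le2^{b-1}\},\qquad1\le b\le K.$$

The set $\{0\}\cup G_1\cup\dots\cup G_b$ has $2^b$ points. Using it as the set of centers gives $C_b^*\le4^K\eta^{2b+2}$.

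Each point of $G_b$ is at least $\eta^b/2$ from every other data point. If it shared its first $\ell_b$ bits with another point, we would have

$$C_{\ell_b}(f)\ge2^{-K-3}\eta^{2b}>\alpha C_b^* .$$

So for $b\in I$, every point of $G_b$ has a prefix of length $\ell_b$ that no other point has. These prefixes form a prefix-free set. Kraft's inequality gives $\sum_{b\in I}2^{b-1}2^{-\ell_b}\le1$, which proves Theorem 2.

On this data set with $\alpha=1$, every code satisfies $\sum_b2^{-r_b(f)}\le2$. Gibbs' inequality then gives $\mathbb E\,r_B(f)\ge H(B)-1$. The upper bound in Corollary 1 is Theorem 1 with $\sigma_b=\lceil\log(1/p_B(b))\rceil$. ∎

### B.2 Two conflicting lengths

**Lemma 4.** *Let $n$ be large and $h=\lfloor2n/15\rfloor$. There is a data set of $2^{3h}$ equally weighted points in $\mathbb R^{2n}$ with $C_h^*\le2$ and $C_{2h}^*\le1$ that has the following property. If $\Pi_2$ refines $\Pi_1$, and $|\Pi_i|\le2^{(i+1)h}/n^6$ for $i=1,2$, then the errors of the two partitions sum to at least $3.03$.*

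*Proof.* Let $\varepsilon=10^{-3}$. We first show that for $H\in\{h,2h\}$ there are $2^H$ unit vectors in $\mathbb R^n$ such that any ball containing at least $k\ge n^2$ of them has radius $R$ with

$$R^2\ge(k2^{-H})^{2/n}-\varepsilon .\tag{10}$$

Draw the vectors independently and uniformly. A ball of radius $R$ covers at most a fraction $R^{n-1}$ of the unit sphere. By the binomial tail bound, it contains $\max(n^2,6\cdot2^HR^{n-1})$ or more of the vectors with probability at most $2^{-n^2}$.

Only balls of radius less than $1$ that meet the sphere matter for (10). There is a fixed family of $\exp(O(n))$ balls such that each of these lies in a member whose squared radius is larger by at most $\varepsilon/2$. By a union bound, with high probability every member containing at least $k\ge n^2$ vectors has squared radius at least $(k2^{-H}/6)^{2/(n-1)}$. This equals $(k2^{-H})^{2/n}-o(1)$ uniformly in $k$, which proves (10).

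Let $X$ and $X'$ be such sets, of sizes $2^h$ and $2^{2h}$. The data are all points

$$(v,\sqrt2\,v'),\qquad v\in X,\ v'\in X'.$$

Encoding only $v$ gives $C_h^*\le2$. Encoding only $v'$ gives $C_{2h}^*\le1$.

Let $(g_i,\sqrt2\,g_i')$ be the reconstruction of a point under $\Pi_i$. Its error is

$$E_i=\|v-g_i\|^2+2\|v'-g_i'\|^2 .$$

Let $k_i$ be the rank of $v$ when $X$ is sorted by distance from $g_i$, with ties broken by a fixed rule. Define $k_i'$ in the same way from $X'$ and $g_i'$.

For fixed orderings of $X$ and $X'$, at most $\sum_{k\le2^h}T/k\le nT$ pairs have a product of ranks at most $T$. A cell of $\Pi_1$ fixes the orderings for $k_1$ and $k_1'$. A cell of $\Pi_2$ fixes all four orderings, because the partitions are nested. Summing over cells, all but a fraction $3/n$ of the points satisfy

$$k_1k_1'>n^42^h,\qquad k_2k_2'>n^4,\qquad k_1k_2'>n^4 .$$

Fix such a point, and put $x=2^{-2h/n}\ge2^{-4/15}>0.831$.

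If $k_1<n^2$, then $k_1'>n^22^h$ and $k_2'>n^2$. By (10),

$$E_1+E_2\ge2x+2x^2-4\varepsilon>3.035 .$$

If $k_1\ge n^2$, note that $k_1'>n^4$, because $k_1\le2^h$. By (10) and the inequality of arithmetic and geometric means,

$$E_1\ge2\sqrt2\,(k_1k_1'2^{-3h})^{1/n}-3\varepsilon\ge2\sqrt2\,x-3\varepsilon .$$

One of $k_2,k_2'$ exceeds $n^2$, so $E_2\ge\min(x,2x^2)-2\varepsilon=x-2\varepsilon$. In this case $E_1+E_2>3.1$.

The average of $E_1+E_2$ is thus at least $3.035(1-3/n)\ge3.03$. ∎

### B.3 Proof of Theorem 3

The price $r^*(D,K)$ is nondecreasing in $D$, so we may assume that $D\le K$. By Theorem 2 we may also assume that $D$ is large. Let $n=\lfloor D/2\rfloor$, take $h$ from Lemma 4, and put

$$q=\lfloor K/D\rfloor,\qquad s_j=\lceil\log K\rceil+(j-1)(3h+1),\qquad b_{j,i}=s_j+ih+1$$

for $1\le j\le q$ and $i=1,2$. Since $h\le D/15$, every $b_{j,i}$ is at most $K$.

**The data.** Block $j$ consists of $2^{s_j}$ translated copies of the set in Lemma 4, scaled by a factor $\eta_j$. All points have equal weight. We work with sums of squared errors, and call $U_j=2^{s_j+3h}\eta_j^2$ the unit of block $j$. We fix the geometry in three steps.

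1. Separate the copies in block $j$ by so large a multiple of $\eta_j$ that a cell meeting two of them costs more than $3U_j$.
2. Choose $\eta_1,\eta_2,\dots$ decreasing so fast that, for each $j$, representing every later block by one point costs at most $0.001U_j$ in total.
3. Place the blocks so far apart that a cell meeting two of them costs more than $3\max_jU_j$.

**Separately optimized codes.** At length $b_{j,i}$, spend $2^{s_j+ih}$ centers on block $j$. Give each point of an earlier block its own center, which takes at most $2^{s_j}$ centers. Give each later block one center, which takes at most $K\le2^{s_j}$ more. The total is at most $2^{b_{j,i}}$. So the optimal error is at most $2.001U_j$ for $i=1$, and at most $1.001U_j$ for $i=2$.

**An ordered code.** Suppose that $r_b(f)\le r$ for all $b\le K$. At length $b_{j,i}+r$, no prefix can be shared by two blocks, or by two copies within block $j$. Let $P_{j,i}$ be the set of prefixes of this length used by block $j$.

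We claim that for each $j$ there is an $i$ with

$$|P_{j,i}|>2^{s_j+(i+1)h}/n^7 .\tag{11}$$

Otherwise, by Markov's inequality, the two prefix partitions satisfy the hypothesis of Lemma 4 on all but a fraction $2/n$ of the copies. Their errors then sum to at least $3.03(1-2/n)U_j>3.002U_j$, a contradiction.

Choose one set satisfying (11) for each block. The union of these sets is prefix-free, since no prefix at any of these lengths is shared by two blocks. By (11), each set contributes at least $2^{h-1-r}/n^7$ to the Kraft sum. Hence $q\,2^{h-1-r}\le n^7$, and

$$r\ \ge\ \log q+h-1-7\log n\ \ge\ \log K+\frac D{15}-O(\log D)\ \ge\ \log K+\frac D{16}-O(1).$$

∎
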